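# Space and Time Lower Bounds for Longest Circular Co-Substring Search on Random Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

LCCS-LSH selects near neighbor candidates by $k$-Longest Circular Co-Substring ($k$-LCCS) search over $n$ hash strings of length $m$. Its index, the Circular Shift Array (CSA), has $O(nm)$ words and a stated query time of $O(\log n+(m+k)\log m)$. We prove unconditional limits on improving either cost. They hold on uniformly random binary strings, for any constant recall, when $3\log n\le m\le n^{O(1)}$ and $k\le n^{1-\Omega(1)}$.

First, an index of $r\le nm/\log^3 n$ bits kept beside the strings forces $\tilde\Omega(\min\{nm,\ nm(m+k)/r\})$ word probes to the strings, even if the index is read for free. Second, with $O(snm)$ words in any layout, $1\le s\le n$, the optimal query time for a fixed $k$ is $\Theta\big(k+m/\log(s\lceil m/k\rceil\log n)\big)$. Words have $\Theta(\log n)$ bits in both results. Thus a polynomially smaller index is polynomially slower, while a polynomially larger one gains only logarithmic factors.

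## 1 Introduction

Locality-Sensitive Hashing (LSH) [1] is a standard approach to $c$-Approximate Nearest Neighbor Search ($c$-ANNS), and its main cost is the size of its index. Lei, Huang, Kankanhalli and Tung [2] proposed LCCS-LSH, which gives each object a circular string of $m$ hash values. The candidates for a query are the $k$ objects whose strings agree with the query string on the longest arcs.

Their Theorem 3.1 assumes that positions agree independently with a constant probability $p$. It states that CSA then finds the candidates in $O(\log n+(m+k)\log m)$ time with $O(nm)$ words. For an LSH family with exponent $\rho$, the balanced setting has $m,k=\Theta(n^\rho)$, so the index has $O(n^{1+\rho})$ words.

There are two reasons to hope for more. Hash values can be recomputed from the objects, so the index need not store them. Also, consecutive arcs overlap in all but one position, so one memory access might serve many arcs. We ask how much can be gained in each way.

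**Prior Work.** Two kinds of lower bounds are relevant.

*Bounds for small indices.* For substring search and function inversion on an $N$-bit input, an $r$-bit index and $t$ probes must satisfy $rt=\tilde\Omega(N)$ [3, 4, 5]. Here $N=nm$ and CSA already spends about $m$ probes, so a bound of this form would still allow an index of about $n$ bits. Chakraborty, Kamma and Larsen [6] gained an extra factor of the query length for matrix-vector products.

*Bounds for arbitrary layouts.* Pătraşcu [7] showed that reachability in subgraphs of a butterfly needs $\Omega(\log n/\log\log n)$ probes in near-linear space. The arcs of a query form a path in a butterfly-like graph, so this is the natural starting point. However, his instances come from set disjointness, with correlated data and queries. They are not the independent random strings for which CSA is analysed.

**Our Method.** We condition on everything that a query procedure has read. The data and the query remain independent under this conditioning. We show that the procedure can identify a string sharing a window with the query only if its addresses reveal much about that query window, or the contents reveal something about that data window. A chain rule around the circle bounds both quantities.

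**Contributions.** All results concern uniformly random binary strings, which satisfy the assumption of [2] with $p=1/2$. We require $3\log n\le m\le n^{O(1)}$ and $k\le n^{1-\Omega(1)}$. The lower bounds hold for randomized procedures with any constant recall.

- Shrinking the index from $nm$ bits by a polynomial factor multiplies the $m+k$ word probes by that factor, up to logarithms, until the cost of a full scan is reached (Theorem 4.1).
- The part of this bound that depends on $m$ survives when one probe fetches a whole string. In the balanced setting with $0<\rho<1$, an index of $n^{2\rho}$ bits still has to fetch $\tilde\Omega(n)$ strings (Corollary 5.1).
- With $O(snm)$ words of $\Theta(\log n)$ bits, $1\le s\le n$, we determine the query time for each fixed $k$ up to a constant factor (Theorems 4.2 and 5.1).

These are bounds on computing the LCCS candidates. They are not lower bounds for $c$-ANNS itself, which other candidate rules may solve more cheaply.

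**Organization.** Section 2 fixes the models, and Section 3 develops the common tools. Section 4 proves the lower bounds. Section 5 gives the matching data structure and the consequences for LCCS-LSH. Related work and conclusions are in Sections 6 and 7.

## 2 Preliminaries

### 2.1 Problem Settings

Logarithms are binary, and $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. Positions are taken modulo $m$. For a string $Z$, the *window* $Z[i;\ell]$ consists of the $\ell$ symbols starting at position $i$. The length $|LCCS(T,Q)|$ is the largest $\ell\le m$ such that $T[i;\ell]=Q[i;\ell]$ for some $i$.

**Definition 2.1 (Recall).** The database $\mathcal T=(T_1,\dots,T_n)$ and the query $Q$ consist of independent uniform strings in $\{0,1\}^m$. A query returns a set $\mathcal C\subseteq[n]$ with $|\mathcal C|\le k$. An identifier $j$ is *valid* if $|LCCS(T_j,Q)|$ is at least the $k$-th largest of the $n$ lengths. The *recall* is the expected number of valid identifiers in $\mathcal C$, divided by $k$.

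Ties are thus resolved in favor of the data structure. We use two models. In both, computation and access to $Q$ are free, and probes may be adaptive. Indexing and querying may share random coins, and $t$ is the expected number of probes.

**Definition 2.2 (Indexing Model).** Each $T_j$ is stored in cells of at most $w$ consecutive bits, where $\log n\le w\le m$. The index is an arbitrary $r$-bit function of $\mathcal T$ and is read for free. Only probes to the strings are counted.

**Definition 2.3 (Cell-Probe Model).** The memory is an arbitrary encoding of $\mathcal T$ in cells of $w=\Theta(\log n)$ bits. All probes are counted.

**Example 2.1.** Random hyperplane hashing [8] maps $n+1$ pairwise orthogonal vectors to strings distributed exactly as in Definition 2.1. The indexing model with $w=m$ charges one unit for fetching an object and evaluating all $m$ hash functions on it. △

Throughout, $\eta,\delta\in(0,1)$ are constants, $n$ is sufficiently large, and

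$$3\log n\le m\le n^{1/\eta},\qquad 1\le k\le n^{1-\eta}. \tag{1}$$

Hidden constants may depend on $\eta$ and $\delta$.

### 2.2 Information Theory

We write $H$ for entropy and $I$ for mutual information. Besides the chain rule and Pinsker's inequality, we need two standard facts.

**Fact 2.1.** *If $X_1,\dots,X_a$ are independent, then $\sum_u I(X_u;\Pi)\le I(X_1,\dots,X_a;\Pi)$. If $X$ and $Y$ are independent, then $I(X;\Pi)\le H(\Pi\mid Y)$.*

**Fact 2.2.** *Let $X$ and $Y$ be independent. If each event $\{\Pi=\pi\}$ is the intersection of a condition on $X$ and a condition on $Y$, then $X$ and $Y$ are independent given $\Pi$.*

## 3 The Window Collision Framework

Section 3.1 replaces recall by a quantity that is linear in the matching windows. Section 3.2 bounds this quantity by mutual information.

### 3.1 Definition of Capture Rate

**Definition 3.1.** Fix a window length $\ell$. A pair $(j,i)$ is a *hit* if $T_j[i;\ell]=Q[i;\ell]$, and the hit is *captured* if $j\in\mathcal C$. The expected number of hits is $K=nm2^{-\ell}$. The *capture rate* is the expected number of captured hits divided by $K$, that is,

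$$\operatorname{avg}_{j,i}\ \Pr\big[\,j\in\mathcal C\ \big|\ T_j[i;\ell]=Q[i;\ell]\,\big].$$

**Lemma 3.1.** *If $\ell<m$ and $8k\le K\le 2n$, then at least $k$ strings have a hit with probability at least $1-16/K$.*

*Proof.* Fix $Q$ and $j$. Let $A_i$ be the event that $(j,i)$ is a hit and $T_j$ differs from $Q$ at position $i-1$. It has probability $2^{-\ell-1}$ and depends on an arc of length $\ell+1$.

If two such arcs meet, one contains the first position of the other, so the two events are incompatible. Otherwise the events are independent. Put $x=m2^{-\ell-1}\le1$. By inclusion-exclusion, $T_j$ has a hit with probability at least $x-x^2/2\ge K/(4n)$.

The number of strings with a hit is therefore binomial with mean $\nu\ge K/4\ge2k$. By Chebyshev's inequality, it is below $k$ with probability at most $4/\nu\le16/K$. ∎

For the lower bounds, we choose the integer $\ell$ with $64k/\delta\le K<128k/\delta$. By (1),

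$$\eta\log n\le\ell\le(2/\eta)\log n,\qquad \ell\le 2m/3. \tag{2}$$

**Lemma 3.2.** *In either model, a structure with recall at least $\delta$ and $t$ expected probes yields a deterministic structure of the same size that always makes at most $2t/\delta$ probes. In expectation, the latter returns at least $\delta k/4$ strings with a hit. Its capture rate is at least $\gamma=\delta^2/512$.*

*Proof.* Return $\emptyset$ whenever a query would exceed $2t/\delta$ probes. By Markov's inequality, the recall remains at least $\delta/2$. Fix the coins so that this still holds.

By Lemma 3.1, every valid string has a hit, except on an event of probability at most $\delta/4$. Hence the expected number of returned strings with a hit is at least $\delta k/4\ge\gamma K$. ∎

### 3.2 Bounding the Capture Rate

The next lemma is our main tool. In its applications, $U$ is a data window, $W$ is a query window, and $\Pi$ records the probes.

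**Lemma 3.3.** *Let $U$ and $W$ be independent and uniform on $\{0,1\}^\ell$. Let $E$ be an event, and suppose that $U$ is independent of $(W,\mathbf 1_E)$ given $\Pi$. For every $G\ge8$,*

$$\Pr[E\mid U=W]\ \le\ \Pr[E]+\frac{2\,I(W;\Pi)}{\log G}+G\sqrt{I(U;\Pi)}.$$

*Proof.* For a value $\pi$ of $\Pi$ and $z\in\{0,1\}^\ell$, define

$$f=2^\ell\Pr[U=z\mid\pi],\qquad g=2^\ell\Pr[W=z\mid\pi],\qquad q=\Pr[\bar E\mid W=z,\pi],$$

with $q=0$ if $g=0$. Expectations below are over $\pi\sim\Pi$ and an independent uniform $z$. Since $\Pr[U=W]=2^{-\ell}$, conditional independence gives $\Pr[\bar E\mid U=W]=\mathbb E[fgq]$. Also $\Pr[\bar E]=\mathbb E[gq]$. Pointwise,

$$fgq\ \ge\ gq-g\,\mathbf 1_{g>G}-G\,(1-f)_+ . \tag{3}$$

Indeed, the right side is nonpositive if $g>G$, and $gq\le G$ otherwise.

The function $\varphi(g)=g\ln g-g+1$ is nonnegative, and $\mathbb E\varphi(g)=I(W;\Pi)\ln2$. For $g>G\ge8$, we have $\varphi(g)\ge g(\ln G-1)\ge g(\ln G)/2$. Hence $\mathbb E[g\mathbf 1_{g>G}]\le2I(W;\Pi)/\log G$.

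Finally, $\mathbb E(1-f)_+$ is the average total variation distance between the uniform law and the law of $U$ given $\Pi$. By the inequalities of Pinsker and Jensen, it is at most $\sqrt{I(U;\Pi)}$. Taking expectations in (3) proves the lemma. ∎

We apply Lemma 3.3 to each pair $(j,i)$, with $E=\{j\in\mathcal C\}$ and a variable $\Pi$ that may depend on $j$. Let $I_{\rm query}$ and $I_{\rm data}$ be the averages of $I(W;\Pi)$ and $I(U;\Pi)$ over all pairs. For the structure of Lemma 3.2, concavity of the square root gives

$$\gamma\ \le\ \frac kn+\frac{2I_{\rm query}}{\log G}+G\sqrt{I_{\rm data}}. \tag{4}$$

The circular structure controls both averages.

**Lemma 3.4.** *Let $Z$ be uniform on $\{0,1\}^m$, let $\Pi$ be arbitrary, and let $0\le h\le\ell\le2m/3$. Then*

$$\operatorname{avg}_i\Big(h-H\big(Z[i;\ell]\ \big|\ Z[i;\ell-h],\Pi\big)\Big)\le\frac{3h}{m}\,I(Z;\Pi).$$

*In particular, $\operatorname{avg}_i I(Z[i;\ell];\Pi)\le(3\ell/m)\,I(Z;\Pi)$.*

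*Proof.* For $0\le a<m$, let $d_a=1-\operatorname{avg}_iH(Z[i+a;1]\mid Z[i;a],\Pi)$. These numbers are nonnegative. They are nondecreasing in $a$, because conditioning on one more preceding bit cannot increase entropy. By the chain rule, they sum to $I(Z;\Pi)$.

Thus $d_a\le I(Z;\Pi)/(m-a)\le3I(Z;\Pi)/m$ for $a<\ell$. The left side of the claim equals $d_{\ell-h}+\dots+d_{\ell-1}$. The last statement is the case $h=\ell$. ∎

## 4 The Lower Bounds

In the proofs of this section, we work with the deterministic structure of Lemma 3.2 and write $t$ for its worst-case number of probes. This changes the bounds only by a constant factor.

### 4.1 Small Indices

**Theorem 4.1.** *Assume (1). Let $1\le r\le nm/\log^3n$ and $\tau=nm/(r\log^3n)$. In the indexing model, every structure with an $r$-bit index and recall at least $\delta$ on uniform binary strings has*

$$t=\Omega\left(\min\left\{\frac{nm}{w\log n},\ \ \tau\Big(m+\frac{k\log n}{w}\Big)\right\}\right).$$

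The theorem follows by taking the larger of the bounds in Lemmas 4.1 and 4.2. For the first lemma, we divide the database into groups, each too large for the index to describe. A typical group then needs $\tilde\Omega(m)$ probes of its own, even when it is unlikely to contain an answer.

**Lemma 4.1.** *Under the assumptions of Theorem 4.1, $t=\Omega(\min\{nm/(w\log n),\ \tau m\})$.*

*Proof.* For an integer $1\le L\le n$, divide the strings into $L$ groups of size at most $2n/L$. Let $\mathcal T_g$ be the strings in group $g$, and let $\mathcal T_{-g}$ be the others. Let $t_g$ be the expected number of probes into group $g$, so that $\sum_gt_g\le t$.

Define $\Pi_g$ to consist of the index, $\mathcal T_{-g}$, and the sequence of addresses and contents probed in group $g$. The event $\Pi_g=\pi$ holds exactly when two conditions hold:

- $\mathcal T$ has the index, outside strings and cell contents listed in $\pi$;
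- the run on $Q$, simulated from $\pi$, makes precisely the listed probes into group $g$.

By Fact 2.2, $\mathcal T$ and $Q$ are independent given $\Pi_g$. Moreover, $Q$ and $\Pi_g$ determine $\mathcal C$. So (4) applies, using $\Pi_g$ for each $j$ in group $g$.

*Query information.* Given $\mathcal T$, the variable $\Pi_g$ is determined by its address sequence. Compare the length of this sequence with the geometric law that gives $a$ the probability $(1-1/n)n^{-a}$. Since entropy is at most cross-entropy, the length has entropy at most $t_g\log n+2/n$. Each address has at most $nm$ values, so

$$I(Q;\Pi_g)\le H(\Pi_g\mid\mathcal T)\le t_g\log(n^2m)+2/n.$$

By Lemma 3.4,

$$I_{\rm query}\le\sum_g\frac2L\cdot\frac{3\ell}m\,I(Q;\Pi_g)=O\Big(\frac{t\log^2n}{Lm}+\frac1n\Big).$$

*Data information.* Given $Q$ and $\mathcal T_{-g}$, the index followed by the probed contents is a prefix-free description of $\Pi_g$. Hence $I(\mathcal T_g;\Pi_g)\le r+wt_g$. By Lemma 3.4 and Fact 2.1,

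$$I_{\rm data}\le\frac{3\ell}{nm}\,(Lr+wt).$$

Take $G=8$ in (4). For a sufficiently small constant $\varepsilon>0$, the following cannot all hold:

$$t\le\frac{\varepsilon Lm}{\log^2n},\qquad wt\le\frac{\varepsilon nm}{\log n},\qquad Lr\le\frac{\varepsilon nm}{\log n}.$$

Choose $L=\min\{n,\lfloor\varepsilon nm/(r\log n)\rfloor\}$, which is at least 1. The third inequality then holds, so one of the first two fails. If the second fails, or if the first fails with $L=n$, then $t=\Omega(nm/(w\log n))$, since $w\ge\log n$. If the first fails with $L<n$, then $t=\Omega(\tau m)$. ∎

The second lemma matters when $k>m$. It uses the multi-instance method (see [9]): run many queries against one index, and take a union bound over the possible indices.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, $t=\Omega(\min\{nm/w,\ \tau k\log n/w\})$.*

*Proof.* Draw independent uniform queries $Q_1,\dots,Q_B$, where $1\le B\le2^\ell$, and denote their outputs by $\mathcal C_1,\dots,\mathcal C_B$. In expectation, they capture at least $\gamma BK$ hits in total. Let

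$$\mu=\max_{i,z}\big|\{u:Q_u[i;\ell]=z\}\big|.$$

Each of these $m2^\ell$ counts $X$ is binomial with mean at most 1, so $\mathbb Ee^X\le e^2$. Hence $\mathbb E\mu\le\ln(m2^\ell)+2=O(\log n)$.

Each window meets at most $2\ell-2$ others. We can therefore partition the $m$ starting positions into at most $2\ell$ classes, each with pairwise disjoint windows.

Fix the queries, a class $P$, and any $a\in\{0,1\}^r$. Run the queries on a uniform $\mathcal T$ with $a$ in place of the index, allowing each at most $t$ probes and $k$ outputs. Expose the windows $T_j[i;\ell]$ with $i\in P$ one at a time, and score them as follows.

- Just before a cell is read, expose the unexposed windows that meet it. There are at most $w/\ell+2=O(w/\ell)$ of them. The score of such a window is the number of $u$ with $Q_u[i;\ell]=T_j[i;\ell]$.
- After all queries end, expose the remaining windows. The score now counts only those matching $u$ for which $j\in\mathcal C_u$.

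When a window is exposed, none of its bits has been seen, so it is uniform given the past. Every score lies in $[0,\mu]$. The conditional means of the scores always sum to at most

$$M_P=O(Btw/\ell)\cdot B2^{-\ell}+|P|\,Bk\,2^{-\ell}.$$

Let $Y_{a,P}$ be the total score. Applying $e^x\le1+2x$, valid on $[0,1]$, to each score in turn gives $\mathbb E\exp(Y_{a,P}/\mu)\le\exp(2M_P/\mu)$. Summing over $a$ and using Jensen's inequality,

$$\mathbb E\max_aY_{a,P}\le\mu r+2M_P .$$

When $a$ is the true index, $Y_{a,P}$ is at least the number of captured hits with position in $P$. Sum over the classes, average over the queries, and divide by $BK=Bnm2^{-\ell}$. This gives

$$\gamma\le O\Big(\frac{r\log^2n}{BK}\Big)+O\Big(\frac{Btw}{nm}\Big)+\frac{2k}n.$$

Set $B=\lceil Cr\log^2n/K\rceil$, with $C$ a constant large enough to make the first term at most $\gamma/2$. The assumption on $r$ ensures $B\le2^\ell$. It follows that $t=\Omega(nm/(wB))$, and $K\ge k$ gives the claim. ∎

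### 4.2 Large Indices

We now allow any layout and at least as much space as CSA. For $1\le s\le n$, let

$$\Lambda=\log\big(s\,\lceil m/k\rceil\log n\big).$$

**Theorem 4.2.** *Assume (1) and $1\le s\le n$. In the cell-probe model, every structure with $O(snm)$ cells and recall at least $\delta$ on uniform binary strings has $t=\Omega(k+m/\Lambda)$.*

A single query can reveal about $\log n$ bits with each address, which would yield only $m/\log n$. Following [7, 10], we consider a batch of queries, whose addresses are much cheaper to describe as a set. We then hide which member of the batch is being examined.

*Proof.* *The term $k$.* Fix $Q$. There are at most $2^{tw}$ possible outputs. For a fixed set $\mathcal C$, let $X_{\mathcal C}$ count its strings with a hit. These strings have hits independently, each with probability at most $K/n$, so $\mathbb E(n/K)^{X_{\mathcal C}}\le2^k$. By Lemma 3.2 and Jensen's inequality,

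$$\frac{\delta k}4\log\frac nK\le\mathbb E\big[\max_{\mathcal C}X_{\mathcal C}\big]\log\frac nK\le tw+k,$$

where the maximum ranges over the possible outputs for $Q$. Since $\log(n/K)=\Omega(\log n)$, we get $t=\Omega(k)$.

*The term $m/\Lambda$.* We may now assume $k\le m$. Set

$$h=\min\{\ell,\lceil4\Lambda\rceil\},\qquad B=2^{\ell-h}=\frac{nm}{K2^h},\qquad\varepsilon=\frac{\gamma\eta^2}{600}.$$

Then $h\to\infty$, $B\le n$, and $\log s\le h/\eta$. Suppose for a contradiction that $t\le\varepsilon m/h$.

Run $B$ independent uniform queries $\mathcal Q=(Q_1,\dots,Q_B)$. Let $\Pi$ be the *unordered set* of address-content pairs that they read. The event $\Pi=\pi$ says that the memory agrees with $\pi$, and that the queries, simulated from $\pi$, read exactly its addresses. By Fact 2.2, $\mathcal T$ and $\mathcal Q$ are independent given $\Pi$.

Let $J\in[B]$ be uniform and independent of $(\mathcal T,\mathcal Q)$. The query $Q_J$ is uniform, and its output is determined by $(\mathcal Q,J,\Pi)$. We apply (4) to this query.

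*Query information.* Let $S=\Theta(snm)$ be the number of cells, padded so that $S\ge nm$. Put $x=\varepsilon Bm/h\le S$. There are at most $(eS/x)^x$ sets of at most $x$ addresses. Since $K=O(m)$, we have $eS/x=O(sh2^h)$, and so $\log(eS/x)\le3h/\eta$. Therefore

$$I(\mathcal Q;\Pi)\le H(\Pi\mid\mathcal T)\le3\varepsilon Bm/\eta. \tag{5}$$

Fix $i$, and write $W=Q_J[i;\ell]$ and $V=Q_J[i;\ell-h]$. Two independent choices of $J$ give the same $V$ with probability at most $1/B+2^{h-\ell}=2/B$. Entropy is at least minus the logarithm of the collision probability. With Jensen's inequality, this gives

$$H(V\mid\Pi)\ge H(V\mid\mathcal Q,\mathcal T)=H(V\mid\mathcal Q)\ge\ell-h-1.$$

Hence

$$I(W;\Pi)=\ell-H(V\mid\Pi)-H(W\mid V,\Pi)\le1+h-H(W\mid V,\Pi,J).$$

Average over $i$ and apply Lemma 3.4 to each $Q_u$. By Fact 2.1 and (5),

$$I_{\rm query}\le1+\frac{3h}{Bm}\,I(\mathcal Q;\Pi)\le1+\frac{9\varepsilon h}\eta.$$

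*Data information.* For fixed queries, the runs form a decision tree of depth at most $Bt$ and degree $2^w$. So $I(\mathcal T;\Pi)\le Btw\le Bmw$. By Lemma 3.4 and Fact 2.1,

$$I_{\rm data}\le3\ell wB/n.$$

If $h=\ell$, then $B=1$, and this is $O(n^{-1/2})=O(2^{-\eta h/4})$ by (2). Otherwise $h\ge4\Lambda$, and it is $O((m/k)2^{-h}\log^2n)=O(2^{2\Lambda-h})=O(2^{-h/2})$. In both cases, $I_{\rm data}=O(2^{-\eta h/4})$.

Take $G=2^{\eta h/16}$ in (4). We obtain

$$\gamma\le\frac kn+\frac{32}{\eta h}+\frac{288\,\varepsilon}{\eta^2}+O(2^{-\eta h/16})\le\frac\gamma2+o(1),$$

a contradiction. Thus $t>\varepsilon m/h=\Omega(m/\Lambda)$. ∎

## 5 A Matching Scheme and Consequences

### 5.1 Block Search

Theorem 4.2 can be attained by processing $b$ starting positions at a time. We use two familiar devices: sampling positions, as in sparse suffix trees [11], and table lookup. The query is given packed into words.

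**Indexing Phase.** Choose $\ell$ with $16k/\delta\le K<32k/\delta$. If $k\le m$, let

$$b_1=1+\big\lfloor\tfrac12\log(m/k)\big\rfloor,\qquad b_2=\big\lfloor\log\big((sk/m)\log n\big)\big\rfloor,\qquad b=\max\{b_1,b_2\}.$$

If $k>m$, let $b=b_1=1$. Call the positions $0,b,2b,\dots$ below $m$ *anchors*. Store the strings, together with one of the following structures.

- *Sampling, if $b=b_1$.* For each anchor $i$, store a constant-time dictionary [12] that maps each value of $T_j[i;\ell-b+1]$ to the list of identifiers $j$ having it.
- *Tabulation, otherwise.* For every position $i$, store such a dictionary for $T_j[i;\ell]$. For each anchor $i$ and each possible value of $Q[i;\ell+b-1]$, also store a $b$-bit mask. It marks the positions among $i,\dots,i+b-1$ at which some string has a hit.

**Query Phase.** With sampling, look up the query window at each anchor. With tabulation, read one mask per anchor and look up the query window at each marked position. Extend every retrieved match in both directions as far as it goes. Keep the longest match of each string, and return the best $k$ strings.

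**Theorem 5.1.** *Assume (1) and $1\le s\le n$, and let $k$ be known at indexing time. On a word RAM with $\Theta(\log n)$-bit words, block search uses $O(snm)$ words. On uniform binary strings, it takes $O(k+m/\Lambda)$ expected time and returns an exact $k$-LCCS answer with probability at least $1-\delta$.*

*Proof.* The first $b$ positions of any hit include an anchor, so sampling retrieves a part of every hit. Tabulation retrieves every hit directly. Thus each string with $|LCCS|\ge\ell$ receives its true length, and no other string receives a length of $\ell$ or more. Correctness follows from Lemma 3.1.

All keys and masks have $O(\log n)$ bits. The dictionaries take $O(nm)$ words. The masks, when present, take $O(m2^{\ell+b_2})=O(snm\log n)$ bits.

Tabulation retrieves $O(K)$ matches in expectation. Sampling retrieves $O(K2^b/b)$, which is $O(\sqrt{mk}/b)=O(m/b)$ if $k\le m$, and $O(k)$ otherwise. Given a match, the data bits outside it are uniform, so extending it takes $O(1)$ expected time. A reusable scratch array removes duplicates, and selection takes linear time. The total is $O(k+m/b)$.

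If $k>m$, this is $O(k)$. If $k\le m$, then

$$\Lambda\le\log\big((sk/m)\log n\big)+2\log(m/k)+1\le b_2+4b_1+2\le7b,$$

so $m/b=O(m/\Lambda)$. ∎

**Example 5.1.** Let $k=s=1$ and $m=\lceil\log^2n\rceil$. The query occupies $\Theta(\log n)$ words. The bound stated for CSA is $O(\log^2n\log\log n)$, and the optimal time is $\Theta(\log^2n/\log\log n)$. △

### 5.2 Space and Time Complexities

Section 5 of [2] controls LCCS-LSH by a parameter $\alpha$. It uses $m=\Theta(n^{\alpha\rho})$ hash functions and $k=\lambda=\Theta(n^{1-\alpha(1-\rho)})$ candidates. For constants $0<\rho<1$ and $0<\alpha\le1/(1-\rho)$, these values satisfy (1) for some $\eta$. Theorem 4.1, with $w=\Theta(\log n)$ and with $w=m$, gives the following.

**Corollary 5.1.** *With these parameters, fix $0<\beta\le1+\alpha\rho$. In the indexing model, consider $\lambda$-LCCS search with constant recall on uniform binary strings, using an index of $n^{1+\alpha\rho-\beta}$ bits. It needs $\tilde\Omega(\min\{nm,\ (m+\lambda)n^\beta\})$ word probes. If each probe fetches a whole string, it needs $\tilde\Omega(\min\{n,\ n^{\alpha\rho+\beta}\})$ fetches.*

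Hence, for no such $\alpha$ can the space exponent of the candidate search be reduced without raising its time exponent. For $\alpha=1$ and $\beta=1-\rho$, an index of $n^{2\rho}$ bits saves at most a polylogarithmic factor over scanning all strings. Table 1 collects the bounds.

**Table 1: $k$-LCCS search on uniform binary strings under (1).** Words have $\Theta(\log n)$ bits, and the last three rows are for constant recall.

| Source | Space | Query cost |
|---|---|---|
| CSA, as stated in [2] | $O(nm)$ words | $O(\log n+(m+k)\log m)$ time |
| Theorems 4.2 and 5.1 | $O(snm)$ words, $1\le s\le n$ | $\Theta(k+m/\Lambda)$ time |
| Theorem 4.1 | strings and $r\le nm/\log^3n$ bits | $\tilde\Omega(\min\{nm,\ nm(m+k)/r\})$ word probes |
| Theorem 4.1 | strings and $r\le nm/\log^3n$ bits | $\tilde\Omega(\min\{n,\ nm^2/r\})$ strings fetched |

## 6 Related Work

CSA [2] is a circular relative of Durbin's positional Burrows-Wheeler transform [13], which finds long aligned matches among haplotypes. Kempa and Kociumaka [14] prove cell-probe lower bounds for a different string operation, suffix array access.

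The closest predecessor of Theorem 4.2 is Pătraşcu's butterfly bound [7]. A worst-case bound of $\log n/\log\log n$ for queries of logarithmic length should be credited to that work. Batching queries is due to Pătraşcu and Thorup [10], and describing all probed cells as one set is related to cell sampling [15]. Lemma 3.3 is in the spirit of the disjointness bounds for product distributions in [16, 17]. Theorem 4.2 adds uniform independent inputs, arbitrarily small constant recall, and the tight dependence on $m/k$.

The closest predecessor of Theorem 4.1 is [6], whose trade-off has the same shape: the product $rt$ is at least the input size times the query length, up to logarithms. It concerns matrix-vector products and is proved by encoding arguments. Corrigan-Gibbs and Kogan [5] related indexed substring search to function inversion. In those terms, LCCS search inverts $m$ overlapping functions with shared advice. Lemma 4.1 shows that the cost of all $m$ inversions must be paid, up to logarithms, even when only one preimage is wanted.

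On the algorithmic side, McCauley [18] compresses LSH tables using the function inversion of Hellman [19] and Fiat and Naor [20]; see also [21]. His Theorem 6 stores $m\le n$ functions on $[n]$ in $\tilde O(n+nm/\tau)$ space. With high probability, it lists a preimage of size $a$ in the expected time of $\tilde O((1+a)\tau^3)$ function evaluations. Applied to the maps $j\mapsto T_j[i;\ell]$, it finds all hits in $\tilde O((m+k)\tau^3)$ expected time. Theorem 4.1 shows that a slowdown at least linear in $\tau$ is unavoidable.

## 7 Conclusion

On uniform binary strings in the range (1), neither the space nor the query time of CSA can be improved by a polynomial factor while the other is kept, even at constant recall. For spaces between $nm$ and $n^2m$ words, we determined the query time up to a constant factor. For an index that is $\tau$ times smaller than CSA, we proved a slowdown of $\tilde\Omega(\tau)$, up to the cost of a full scan. We do not know whether this is attained for intermediate $\tau$, a question closely tied to the complexity of inverting random functions.
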